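# Stochastic Greedy, One Draw at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

How much does the analysis of the greedy algorithm have to change when each iteration sees only a random sample of the data? In this paper, we show that one extra inequality is enough. We give a short proof of the theorem of Mirzasoleiman et al. (2015) that Stochastic-Greedy finds, in expectation, a $(1-1/e-\epsilon)$-approximate maximizer of a monotone submodular function under a cardinality constraint, using $O(n\log\frac1\epsilon)$ function evaluations. The best marginal gain seen so far within an iteration obeys the same recurrence as the value of the greedy solution across iterations. Applying this recurrence twice proves the theorem. The hitting probability, the concavity estimate and the symmetry argument of the original proof all disappear, and sampling with and without replacement are covered together.

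## 1 Introduction

Many summarization and selection tasks ask for a few elements that represent a large ground set $V$ of size $n$. The quality of a selection is measured by a function $f:2^V\to\mathbb R_+$. We write $\Delta(a|A)=f(A\cup\{a\})-f(A)$ for the *marginal gain* of $a$, which is zero when $a\in A$. The function is *monotone* if all gains are non-negative, and *submodular* if $\Delta(a|A)\ge\Delta(a|B)$ whenever $A\subseteq B$ and $a\notin B$. Given such a function and a budget $k\in\{1,\dots,n\}$, one wants to approximate

$$A^*\in\operatorname{argmax}_{|A|\le k}f(A).\tag{1}$$

The greedy algorithm adds an element of largest gain $k$ times. Each addition closes at least a $1/k$ fraction of the gap to $f(A^*)$, which gives the ratio $1-1/e$ at a cost of $O(nk)$ evaluations (Nemhauser, Wolsey, and Fisher 1978). Mirzasoleiman et al. (2015) showed that it suffices to search a random sample of $\frac nk\log\frac1\epsilon$ elements in each iteration, at a loss of $\epsilon$ in the ratio. Their proof consists of a probabilistic study of how the sample meets $A^*$, followed by the classical gap-closing recurrence. Can the recurrence do both jobs?

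In this paper, we show that it can. Reveal the sample one draw at a time, and follow the best gain found so far. If $A$ is the current solution, each draw closes, in expectation, at least a $k/n$ fraction of the gap between this gain and the target $(f(A^*)-f(A))/k$. After $\frac nk\log\frac1\epsilon$ draws, at most an $\epsilon$ fraction of that gap is left.

## 2 Related Work

Lazy evaluation (Minoux 1978) and decreasing thresholds (Badanidiyuru and Vondrák 2014) were earlier ways to accelerate the greedy algorithm. The $O(n\log\frac1\epsilon)$ bound appears in Mirzasoleiman et al. (2015) and in Buchbinder, Feldman, and Schwartz (2017), who describe it as folklore.

**Analyzing the Sample:** Both of these proofs estimate the probability that the sample hits a distinguished set, and then determine what a hit is worth. The set is $A^*\setminus A$ in the first proof, and consists of the $k$ elements of largest gain in the second. The resulting bound on one iteration has been extended to weakly submodular functions (Khanna et al. 2017), to objectives with costs (Harshaw et al. 2019), and to non-monotone functions (Sakaue 2020). Recently, Ganz Rozenman et al. (2026) gave a simple Poisson process for general matroid constraints. It is a different algorithm, and its evaluation bounds do not imply the theorem considered here.

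**Our Approach:** We replace the hitting argument by a bound on the expected increase of a running maximum. Two earlier arguments are close to ours. Calinescu et al. (2007) bound the correlation gap of a submodular function by letting elements arrive on Poisson clocks and solving a gap-closing differential inequality. Our treatment of one iteration is a discrete version of their idea, for the function $R\mapsto\max_{a\in R}\Delta(a|A)$. Harshaw et al. (2019, Lemma 8) analyze an unconstrained algorithm with a single draw per iteration by keeping only the terms of optimal elements and dropping positive parts. We make the same calculation at every draw, with the running maximum subtracted from each gain. Our contribution is the resulting proof for Stochastic-Greedy, which to our knowledge has not appeared before. It does not rely on any of the cited results.

## 3 Stochastic-Greedy Algorithm

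In this section, we recall the algorithm of Mirzasoleiman et al. (2015), isolate the one property of its sampling that we need, and state the theorem. Logarithms are natural.

### 3.1 Random Sampling

> **Algorithm 1: Stochastic-Greedy**
>
> **Input:** a function $f$, a budget $k$, and a sample size $s$.
>
> 1. Set $A_0=\emptyset$.
> 2. For $i=0,\dots,k-1$, draw $s$ elements uniformly at random from $V\setminus A_i$. Among them, choose an element $a$ maximizing $\Delta(a|A_i)$, and set $A_{i+1}=A_i\cup\{a\}$.
> 3. Return $A_k$.

Ties are broken arbitrarily. The draws may be made with or without replacement; in the latter case, any draws left after the pool is exhausted do nothing. Since the pool never has more than $n$ elements, both versions have the following property.

> **(P)** Given everything that has happened so far, each element that is outside the current solution and has not yet been drawn in this iteration is drawn next with probability at least $1/n$.

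**Theorem 1** (Mirzasoleiman et al. 2015). *Suppose that $f$ is non-negative, monotone and submodular, that $0<\epsilon<1$, and that $s=\lceil\frac nk\log\frac1\epsilon\rceil$. Then Algorithm 1 makes at most $ks$ function evaluations, and*

$$\mathbf E[f(A_k)]\ \ge\ \bigl(1-e^{-(1-\epsilon)}\bigr)f(A^*)\ \ge\ (1-1/e-\epsilon)f(A^*).$$

Each draw $a$ costs the single evaluation $f(A_i\cup\{a\})$, which gives the count $ks$. This equals $n\log\frac1\epsilon$ if no rounding is needed, and rounding adds less than $k\le n$. The cost is therefore $O(n\log\frac1\epsilon)$ throughout the range $\epsilon<1-1/e$ in which the ratio $1-1/e-\epsilon$ is positive. The approximation guarantee is proved in the appendix.

### 3.2 Random Sampling with Lazy Evaluation

The lazy implementation keeps old gains as upper bounds, and skips sampled elements that cannot beat the best current gain. It still selects an element of largest gain in the sample, so the same proof applies to it.

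## 4 Comparison of Proofs

The earlier proofs and ours share the two ingredients of the classical greedy analysis, which appear below as inequality (2) and Lemma 2. They differ in what they add to handle the sample.

**Hitting the optimal set.** The original proof assumes, without loss of generality, that sampling is with replacement. It then takes three steps:

1. It bounds the probability of hitting $A^*\setminus A$ in terms of $|A^*\setminus A|$.
2. It uses concavity to make this bound linear in $|A^*\setminus A|$.
3. It argues by symmetry that, conditioned on a hit, a random sampled element of $A^*\setminus A$ is uniform on that set.

One can avoid the second step by padding $A^*\setminus A$ to $k$ elements. The other two steps remain, and the case $|V\setminus A|<k$ then needs separate attention.

**Hitting the top $k$ elements.** The proof of Buchbinder, Feldman, and Schwartz sorts the elements by gain and bounds the probability of hitting the first $k$. It then shows that the selection probabilities are non-increasing along this order, and applies Chebyshev's sum inequality.

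**One draw at a time.** Our proof adds only inequality (3), which bounds an expectation over a single draw. The rest of the work is done by Lemma 2, which the analysis needs anyway. No independence or symmetry is used, so the proof holds unchanged for any non-uniform or adaptive sampling rule that satisfies (P). Nothing is lost quantitatively, since (4) is the same recurrence that the original proof reaches.

## 5 Conclusion

The guarantee of Stochastic-Greedy comes from one recurrence acting at two scales. The $s$ draws of an iteration close a gap at rate $k/n$, which yields the factor $1-e^{-sk/n}\ge1-\epsilon$. The $k$ iterations then close a gap at rate $(1-\epsilon)/k$, which yields the ratio $1-e^{-(1-\epsilon)}$.

## Appendix, Analysis

We begin with the two facts behind the classical greedy analysis. First, for every $A\subseteq V$,

$$f(A^*)-f(A)\ \le\ f(A\cup A^*)-f(A)\ \le\ \sum_{a\in A^*}\Delta(a|A).\tag{2}$$

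The left inequality is monotonicity. For the right one, add the elements of $A^*$ to $A$ one by one and apply submodularity to each increment. The second fact is the gap-closing recurrence.

**Lemma 2.** *Let $T\ge0$ and $p\in[0,1]$. If $x_0\ge0$ and $x_{t+1}-x_t\ge p\,(T-x_t)$ for $0\le t<m$, then $x_m\ge(1-e^{-pm})T$.*

*Proof.* We have $T-x_{t+1}\le(1-p)(T-x_t)$, so $T-x_m\le(1-p)^mT\le e^{-pm}T$. ∎

*Proof of Theorem 1.* Consider the iteration that starts from $A_i$. Let $g_t\ge0$ be the largest gain among its first $t$ draws, with $g_0=0$, so that $g_s=f(A_{i+1})-f(A_i)$.

If the next draw is $a$, then $g_{t+1}-g_t=\max\{\Delta(a|A_i)-g_t,\,0\}$. An element $a$ for which this is positive is neither in $A_i$ nor already drawn, so by (P) it comes next with probability at least $1/n$. Keeping only the contributions of $a\in A^*$, and then using (2) and $|A^*|\le k$, we get

$$\mathbf E[g_{t+1}-g_t\mid\text{past}]\ \ge\ \frac1n\sum_{a\in A^*}\bigl(\Delta(a|A_i)-g_t\bigr)\ \ge\ \frac kn\left(\frac{f(A^*)-f(A_i)}{k}-g_t\right).\tag{3}$$

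Take expectations and apply Lemma 2 to $x_t=\mathbf E[g_t]$, with $p=k/n$, $m=s$ and $T=(f(A^*)-\mathbf E[f(A_i)])/k$. Here $T\ge0$ because $|A_i|\le k$. Since $e^{-sk/n}\le\epsilon$,

$$\mathbf E[f(A_{i+1})]-\mathbf E[f(A_i)]\ =\ \mathbf E[g_s]\ \ge\ \frac{1-\epsilon}{k}\bigl(f(A^*)-\mathbf E[f(A_i)]\bigr).\tag{4}$$

Now apply Lemma 2 to $x_i=\mathbf E[f(A_i)]$, with $p=(1-\epsilon)/k$, $m=k$ and $T=f(A^*)$. This gives

$$\mathbf E[f(A_k)]\ \ge\ \bigl(1-e^{-1+\epsilon}\bigr)f(A^*)\ \ge\ (1-1/e-\epsilon)f(A^*),$$

where the last step holds because $e^x$ has slope at most $1$ for $x\le0$. ∎
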